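# The Training-Time Cost of Flexible Phase Dynamics in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Learning (CL) can be run without synaptic memory, without a periodic clock, and with plasticity always on: Williams, Bredenberg and Lajoie (2023) showed that the resulting updates are asymptotically unbiased. We determine what these relaxations cost in training time, and how much of that cost a better schedule can recover. For smooth, strongly convex problems with a fixed list of samples and contracting deterministic dynamics, reaching parameter error $\varepsilon$ takes $\Theta(\varepsilon^{-3})$ network steps with their random phases, and $\Theta(\varepsilon^{-3/2})$ steps with the best schedule. The latter lower bound holds on one three-neuron network for every sequence of phases, even one chosen with full knowledge of the network. With gated plasticity, the same network learns in $O(\log(1/\varepsilon))$ steps. We also obtain matching bounds for partial learning rate modulation, for noisy phase lengths, and for Markov dynamics.

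## 1. Introduction

*Contrastive learning* trains a network by alternating Hebbian plasticity in a *positive phase*, driven by data, with anti-Hebbian plasticity in a *negative phase* (Ackley et al., 1985; Movellan, 1991; Scellier & Bengio, 2017). In its classical form it needs a controller that waits for equilibrium, stores activity, and opens brief windows of plasticity.

Williams et al. (2023) showed that this controller can be dispensed with. Their Importance Sampling-Discrete (ISD) scheme picks each phase by a coin toss, and their Always-On-Learning (AoL) updates the weights at every network step, in phases whose lengths may be random. Their theorems bound the bias of a single phase. They leave open three questions about the total time spent learning:

1. How fast can AoL be, over all schedules of phases?
2. How much is lost by making phase types or lengths random?
3. How much is recovered by a limited amount of learning rate modulation?

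**Contributions:** We answer these questions up to constant factors. Allow the learning rate to vary by a factor $R$ within a phase, where $1\le R\le\varepsilon^{-1/2}$ and $R=1$ is AoL. As $\varepsilon\to0$, the worst-case number of network steps needed for root-mean-square parameter error $\varepsilon$ has the following order.

| Schedule | Deterministic dynamics | Markov dynamics |
|---|---|---|
| Best possible | $\varepsilon^{-3/2}/R$ | $\varepsilon^{-2}$ |
| Best with independent relative timing noise $\sigma$ | $(\varepsilon^{-3/2}+\sigma^2\varepsilon^{-3})/R$ | $\varepsilon^{-2}+\sigma^2\varepsilon^{-3}/R$ |
| ISD, optimally tuned | $\varepsilon^{-3}/R$ | $\varepsilon^{-3}/R$ |

*Table 1. Training times. The upper-left lower bound allows arbitrary feedback from the network. The Markov column concerns schedules that are independent of the network's sampling noise.*

For deterministic dynamics, then, the exponent of ISD can be halved without adding memory or gating, and no schedule can reduce it further.

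## 2. Background

**Always-On Learning:** Fix a list of $m\ge2$ samples, each positive or negative. At step $t$ a *schedule* selects a sample $c_t$ and a rate $a_t\in[0,\frac12]$. The network state $z$ and parameters $\theta$ evolve by

$$z_{t+1}\sim p_{c_t}(\cdot\mid z_t,\theta_t),\qquad \theta_{t+1}=\theta_t-a_t\,g_{c_t}(\theta_t,z_t).\tag{1}$$

This is the update of Williams et al., with the sign of the phase included in $g_c$ and the importance weight included in $a_t$. The dynamics are *deterministic* if every $p_c(\cdot\mid z,\theta)$ is a point mass.

A *phase* is an interval spent on one sample, and its *mass* is the sum of its rates. A *run* is a maximal interval spent on one sample. An interval has *modulation depth* at most $R$ if its largest rate is at most $R$ times its smallest.

**Assumptions:** The state space is a compact metric space of diameter at most $1$, with metric $d$ and associated $1$-Wasserstein distance $d_W$. For some $0\le\rho<1$ and $L,\mu>0$:

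- **(A1)** Each $g_c$ is $L$-Lipschitz in each argument, and
$$d_W\big(p_c(\cdot\mid z,\theta),p_c(\cdot\mid z',\theta')\big)\le\rho\, d(z,z')+L|\theta-\theta'|.$$
By contraction, there is a unique stationary law $\pi_{c,\theta}$, which is $L/(1-\rho)$-Lipschitz in $\theta$.
- **(A2)** Each equilibrium update $G_c(\theta)=\int g_c(\theta,z)\,\pi_{c,\theta}(dz)$ has an $L$-Lipschitz derivative.
- **(A3)** The mean $G=\frac1m\sum_cG_c$ satisfies $\langle G(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2$.

The last condition holds when $G$ is the gradient of a strongly convex loss with minimizer $\theta^*$.

**Example CL system, a three-neuron network:** Let

$$\kappa(s)=\tfrac12\big(\sqrt{1+s^2}-1\big),\qquad \varphi(s)=1+s-\kappa(s).$$

The activation $\varphi$ is concave, with slope between $\frac12$ and $\frac32$. Take neurons $u,v\in\mathbb R$ and $w\in[0,1]$, plastic biases $\theta=(x,y)$, and the Hopfield energy

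$$\mathcal E=\Phi(u)-xu+\tfrac12(v-1)^2-yv+w(u+2),\qquad \Phi'=\varphi^{-1}.$$

A positive step clamps $(u,v,w)$ to the datum $(1,1,1)$. A negative step sets $u=\varphi(x-w)$, then $v=1+y$, then $w=0$. This is one sweep of coordinatewise energy minimization, because $x\ge y\ge-1$ throughout training (§A.1), and hence $u>-2$. The Hebbian rule adds $a(u,v)$ to $\theta$ in a positive step and subtracts it in a negative step:

$$\begin{aligned}
\text{positive:}&\quad (x,y,w)\mapsto(x+a,\ y+a,\ 1),\\
\text{negative:}&\quad (x,y,w)\mapsto\big(x-a\varphi(x-w),\ y-a(1+y),\ 0\big).
\end{aligned}\tag{2}$$

We start from $(x,y,w)=(1,0,1)$. With $z=w\in\{0,1\}$, this system satisfies (A1)–(A3), with $\rho=0$, $G=\frac12(\varphi(x)-1,\,y)$, $\mu=\frac14$ and $\theta^*=0$.

With gating, the problem is easy. Repeat the three steps positive, negative, negative, with rates $\frac12,0,\frac12$. Between the ends of successive positive steps, $\theta\mapsto\theta-G(\theta)$, which multiplies the error by at most $\frac34$.

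**Related Work:** Temporally local CL goes back at least to Baldi & Pineda (1991). Ernoult et al. (2020) and Stern et al. (2021) study learning during relaxation, and Falk et al. (2023) describe a speed–accuracy trade-off for synapses with implicit memory. Convergence guarantees are known when updates wait for relaxation or sampling to finish (Huijzer et al., 2025; Glaser et al., 2025).

We borrow three ideas from other fields.

- *Transient bias.* Hu & Wager (2022) show that regular switchback experiments of duration $N$ have error $N^{-1/3}$, and that burn-in periods can nearly restore $N^{-1/2}$. Our ISD exponent reflects the same balance of transient bias against variance.
- *Palindromic ordering.* This is due to Strang (1968), and was used in optimization by Rajput et al. (2022) and Shaw & Whalley (2025).
- *One-signed drift.* Splitting methods with positive steps have order at most two (Sheng, 1989; Suzuki, 1991), which Beauchard et al. (2024) trace to a quadratic drift of fixed sign. Rajput et al. use a drifting sum of coordinates to prove a lower bound for all permutations at a constant step size.

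The switchback result concerns estimation under one family of designs, and the splitting and permutation results involve no relaxation. Here we must also exclude schedules that use feedback and arbitrary rates to play one error against another. To our knowledge, the training times in Table 1 have not previously been determined.

## 3. Theoretical Results

We first give the lower bounds, and then a schedule that attains them.

### 3.1 A Lower Bound for Every Schedule

A phase of length $T$ and mass $A$ creates two errors. Learning during its transient creates an error of order $1/(RT)$. The weights also swing by about $A$, which the curvature of the activation converts into an error of order $A^2$. Accuracy $\varepsilon$ should therefore take $\varepsilon^{-1/2}$ phases of length $1/(R\varepsilon)$, unless the errors can be made to cancel. In network (2) they cannot, because both increase $x-y$ (see Appendix §A for proof).

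**Theorem 3.1.** *Apply to network (2) any schedule of at most $N$ steps in which every negative run has modulation depth at most $R$. Then every iterate, and every convex combination $\bar\theta$ of iterates, satisfies*

$$|\bar\theta-\theta^*|\ \ge\ 2^{-18}\min\{(RN)^{-2/3},\,R^{-1}\}.$$

**Remark:** The bound holds for each trajectory, and rates may change arbitrarily between runs. It therefore covers adaptive schedules, learning rate decay, optimal stopping and iterate averaging.

### 3.2 The Cost of Independent Phases

Call a schedule for (2) *independent* if it has a fixed number of phases, their (type, length) pairs are mutually independent, and the rate at step $j$ of phase $k$ is determined by $j$, $k$ and the type. Consecutive phases may have the same type.

Let $A_k$ be the mass of phase $k$. Put $D_k=A_k$ if the phase is positive and $D_k=-\min(A_k,1)$ if it is negative. The schedule has *noise level at least $\sigma$* if

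$$\operatorname{Var}D_k\ge\sigma^2\,\mathbb E\big[\min(D_k,0)^2\big]\quad\text{for all }k.$$

For phases of fixed type, constant rate and mass at most $1$, this says that each negative phase length satisfies $\operatorname{Var}T\ge\sigma^2\,\mathbb ET^2$. The next two results are proved in Appendix §B.

**Theorem 3.2.** *Apply to (2) an independent schedule with noise level at least $\sigma$, expected duration at most $N$, and modulation depth at most $R$ in each negative phase. Suppose that whenever phase $k\ge2$ can be negative, phase $k-1$ is positive with probability at least $\beta\in(0,1]$. Then*

$$\big(\mathbb E|\theta_{\rm end}-\theta^*|^2\big)^{1/2}\ \ge\ 2^{-12}\min\Big\{1,\Big(\frac{\beta\sigma^2}{RN}\Big)^{1/3}\Big\}.$$

In always-on ISD, each phase is positive with probability $b$. Phase $k$ has length $\tau_k$, or a geometric length of mean $\tau_k$. Its rate is $\eta_k/(b\tau_k)$ if it is positive and $\eta_k/((1-b)\tau_k)$ otherwise.

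**Corollary 3.3.** *For every $b\in(0,1)$ and all sequences $\eta_k,\tau_k$ giving rates at most $\frac12$, always-on ISD on (2), run for a fixed number of phases of expected total length $N$, has root-mean-square error at least $2^{-13}N^{-1/3}$. With fixed lengths, if the rates of both types are multiplied by a common within-phase profile of depth $R$, the error is at least $2^{-13}(RN)^{-1/3}$.*

For Markov dynamics, define the *noisy network* by adding an independent uniform sign $\xi_t$ to $v$ at each negative step. With state $(w,\xi)$, it also satisfies (A1)–(A3), and it has the usual Monte Carlo floor.

**Proposition 3.4.** *On the noisy network, every schedule that is independent of the signs and has expected duration at most $N$ gives mean-square error $\Omega(1/N)$. Theorem 3.2 and Corollary 3.3 also hold for this network.*

### 3.3 Palindromic Phases Attain the Bounds

Fix $\sigma\in[0,1]$. Training passes through accuracy levels $\delta=\delta_0,\delta_0/2,\dots$. At level $\delta$, put $R_\delta=\min(R,\delta^{-1/2})$ and

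$$\begin{aligned}
\text{deterministic:}&\quad \eta=\min(\delta^{1/2},\delta^2/\sigma^2),&&\tau=\lceil 1/(R_\delta\delta)\rceil,\\
\text{Markov:}&\quad \eta=\min(\delta,\delta^2/\sigma^2),&&\tau=\lceil 1/(R_\delta\delta)+\eta/\delta^2\rceil,
\end{aligned}$$

reading $\delta^2/0$ as $\infty$. With $h=\eta/\tau$, step $j=0,1,\dots$ of a phase has rate

$$h\min\{1,\ 1/R_\delta+j/\tau\}.\tag{3}$$

This rate is constant when $R=1$.

A *block* presents the samples in the order $1,\dots,m-1,m,m-1,\dots,1$, with the rate doubled in the middle phase. Successive blocks reverse the labelling of the samples, so every phase is a run. Before each block, choose any distribution on the integers in $[\tau,2\tau]$ with variance at most $\sigma^2\tau^2$, and draw the block's phase lengths independently from it. Each level lasts $\lceil3/(\mu\eta)\rceil$ blocks.

**Theorem 3.5.** *Assume (A1)–(A3). There are $\delta_0,C>0$ such that, for $0<\varepsilon\le1$ and $1\le R\le\varepsilon^{-1/2}$, this schedule, stopped after a suitable level, has $\mathbb E|\theta_{\rm end}-\theta^*|^2\le\varepsilon^2$ and uses at most*

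$$C\,\frac{\varepsilon^{-3/2}+\sigma^2\varepsilon^{-3}}{R}\quad\text{(deterministic)},\qquad C\Big(\varepsilon^{-2}+\frac{\sigma^2\varepsilon^{-3}}{R}\Big)\quad\text{(Markov)}$$

*steps. The same holds with $\sigma=1$ if each block is replaced by $2m$ phases of length $\tau$ and rate (3), on independent uniformly chosen samples. The constants depend only on $m,\rho,L,\mu$, $|\theta_0-\theta^*|$ and $\sup_{c,z}|g_c(\theta^*,z)|$.*

For one positive and one negative sample, the last variant is ISD with $b=\frac12$. Appendix §C proves the theorem and §D assembles Table 1.

## 4. Discussion

The relaxations of Williams et al. have very different costs. Strict periodicity is unnecessary even for optimal speed: with $\sigma=0$, the common phase length may be redrawn before every block, within a factor of two. What costs time is *independence* between neighbouring phases. For deterministic dynamics, independent timing noise is harmless up to $\sigma\asymp\varepsilon^{3/4}$, whereas any fixed $\sigma>0$ gives the same exponent as choosing phases by coin toss.

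Modulation of depth $R$ speeds up deterministic learning by a factor of order $R$, and a linear ramp restarted at each switch is enough. For Markov dynamics with well-matched phases, AoL already attains the Monte Carlo rate, so gating gains nothing in order.

These are worst-case, asymptotic statements, and we report no experiments. The model has one global learning rate and no synaptic memory. The upper bounds require (A3) and measure error at the ends of blocks. We have not optimized their dependence on the number of samples, so ISD may remain competitive on large datasets.

## 5. Conclusion

With plasticity always on and deterministic dynamics, independent random phases need $\Theta(\varepsilon^{-3})$ network steps. Palindromic phases need $\Theta(\varepsilon^{-3/2})$, and on a three-neuron network no schedule does better. Further gains require a resource other than scheduling, such as learning rate modulation.

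## Appendix A. Lower Bound for Every Schedule

### A.1 A Potential for the Network

In (2), the quantity $Y=1+y$ is either increased or multiplied by $1-a$, so $Y\ge0$. The difference $Q=x-y$ is unchanged by a positive step, and a negative step gives

$$Q'=(1-a)Q+a\big(w+\kappa(x-w)\big).\tag{4}$$

Since $Q$ starts at $1$, it stays positive. Set $q=1/80$, $\gamma=2^{-15}$ and $Z=\min(Q,q)$.

**Lemma A.1.** *A negative step gives $Z'\ge(1-a)Z+af$, where $f=q$ if $w=1$ or $y\le-\frac12$, and $f=\min(x^2/5,q)$ otherwise.*

*Proof.* By (4) and concavity of $\min(\cdot,q)$,
$$Z'\ge(1-a)Z+a\min\big(w+\kappa(x-w),q\big).$$
Since $\kappa(x)\ge\min(x^2,1)/5$, this proves the claim unless $w=0$, $y\le-\frac12$ and $x>-\frac14$. In that case $Q>\frac14$, so $Q'>\frac18$ and $Z'=q$. ∎

For a negative phase with rates $a_1,\dots,a_T$, let $f_j$ be the value of $f$ at step $j$, and define

$$\omega_j=a_j\prod_{i>j}(1-a_i),\qquad n=\sum_j\omega_j=1-\prod_j(1-a_j),\qquad \Gamma=\sum_j\omega_jf_j.$$

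Also put $a^*=\max_ja_j$. Then $\omega_j\le a_j$, and iterating Lemma A.1 gives

$$Z_{\rm after}\ge(1-n)Z_{\rm before}+\Gamma.\tag{5}$$

**Lemma A.2.** *If the phase begins with $w=1$ and has depth at most $R$, then $\Gamma\ge\gamma a^*/R$. If also $a^*\le2n/3$, then $\Gamma\ge\gamma n^3$.*

*Proof.* Put $r=n/24$. Call step $j\ge2$ a *visit* if $|x_j|\le r$, where $x_j$ is the value of $x$ before the step.

For $j\ge2$ we have $x_{j+1}=x_j-a_j\varphi(x_j)$. Because $a_j\varphi'\le\frac34$, the mean value theorem shows that $\varphi(x_j)$ never changes sign. As $\varphi\ge\frac12$ on $[-r,r]$, the sequence $x_j$ is nonincreasing from the first visit onward, and each visit lowers it by at least $a_j/2$. The visits other than the last therefore have total rate at most $4r$.

Every step that is not a visit has $f_j\ge r^2/5$. Hence, if $a^*\le2n/3$,

$$\Gamma\ge\frac{r^2}{5}\,(n-4r-a^*)\ge\frac{n^3}{17280},$$

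which proves the second claim.

If $n\ge\frac34$, then $a^*\le\frac12\le2n/3$, and the same display gives $\Gamma\ge1/40960\ge\gamma a^*$. If $n<\frac34$, then $\omega_1\ge a_1/4$ and $f_1=q$, so $\Gamma\ge a^*/(320R)$. This proves the first claim. ∎

### A.2 Proof of Theorem 3.1

Let $\lambda=\min\{(RN)^{-2/3},R^{-1}\}$. Stop the schedule at any time $t\le N$, and index its negative runs by $k$. Each begins with $w=1$.

Call a run *weak* if $a^*<1/(2N)$. We claim that every other run has $\Gamma\ge\gamma\lambda n/2$. If $a^*\le2n/3$, Lemma A.2 gives

$$\Gamma=\Gamma^{2/3}\,\Gamma^{1/3}\ge\gamma(2RN)^{-2/3}n.$$

Otherwise it gives $\Gamma\ge2\gamma n/(3R)$. Both bounds imply the claim.

Put $W_k=\prod_{i>k}(1-n_i)$, so that $W_0+\sum_kW_kn_k=1$. Weak runs contribute at most $\frac12$ to this sum, because their total mass is at most $\frac12$. Iterating (5) from $Z_0=q\ge\gamma\lambda/2$ gives

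$$x_t-y_t\ \ge\ qW_0+\sum_kW_k\Gamma_k\ \ge\ \frac{\gamma\lambda}{4}.$$

This linear inequality passes to convex combinations. Finally, $|\theta|\ge(x-y)/\sqrt2$. ∎

## Appendix B. Lower Bounds for Independent Phases

### B.1 Proof of Theorem 3.2

Let $\varepsilon$ be the root-mean-square error. We may assume $\sigma>0$ and $\varepsilon\le2^{-12}$.

Index all phases by $k$, with $n_k=\Gamma_k=0$ for positive phases, and let $Y_k$ be the value of $Y$ after phase $k$. Now define $W_k=\prod_{i>k}(1-\mathbb En_i)$. Then $W_k\mathbb En_k=W_k-W_{k-1}$, so $W_0+\sum_kW_k\mathbb En_k=1$. By (5) and independence,

$$qW_0+\sum_kW_k\,\mathbb E\Gamma_k\le\mathbb EZ_{\rm end}\le2\varepsilon.\tag{6}$$

We proceed in three steps: we bound the number of effective phases, show that they carry substantial mass, and show that concentrating mass in few phases creates variance.

**Step 1:** Let $H_k$ be the event that phase $k$ is negative and has $a^*\ge1/(2N)$. If this event is possible, then independently of it, phase $k$ starts with $w=1$ with probability at least $\beta$. Lemma A.2 gives $\mathbb E\Gamma_k\ge\beta\gamma\,\mathbb P(H_k)/(2RN)$. By (6),

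$$\sum_kW_k\,\mathbb P(H_k)\le2^{17}\varepsilon RN/\beta.\tag{7}$$

**Step 2:** Let $\mathcal K$ be the set of indices with $\mathbb EY_{k-1}\ge\frac14$ and $W_k\ge\frac18$.

Suppose $\mathbb EY_{k-1}<\frac14$. Then $Y_{k-1}\le\frac12$ with probability at least $\frac12$, independently of phase $k$. On this event $f=q$ throughout a negative phase, so $\mathbb E\Gamma_k\ge q\,\mathbb En_k/2$. By (6), these indices and $W_0$ together contribute at most $4\varepsilon/q\le\frac14$ to $W_0+\sum_kW_k\mathbb En_k$.

The indices with $W_k<\frac18$ contribute at most $\frac18$, by telescoping. Moreover, $\sum_k\mathbb E[n_k\mathbf 1_{H_k^c}]\le\frac12$, since the expected duration is at most $N$. Therefore

$$\sum_{k\in\mathcal K}W_k\,\mathbb E[n_k\mathbf 1_{H_k}]\ge\tfrac18.\tag{8}$$

**Step 3:** Let $P_k$ be $A_k$ for a positive phase and $0$ otherwise, so that $Y_k=(1-n_k)Y_{k-1}+P_k$. By independence,

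$$\mathbb E[Y_{\rm end}\mid\text{phase }k]=W_kV_k+\text{const},\qquad V_k=P_k-n_k\,\mathbb EY_{k-1}.$$

After centring, these are projections onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\varepsilon^2\ge\sum_kW_k^2\operatorname{Var}V_k$.

For $k\in\mathcal K$, any two outcomes of phase $k$ satisfy $|V-V'|\ge|D-D'|/32$. We check this using $1-e^{-s}\ge\min(s,1)/2$.

- If both outcomes are positive, the two differences are equal.
- If their types differ, use $V=D\ge0$ for the positive one and $V\le D/8\le0$ for the negative one.
- If both are negative, the rates of the shorter are an initial segment of those of the longer. Write their masses as $A'\le A$. If $A'\ge1$, then $D=D'$. Otherwise $1-n'\ge4^{-A'}\ge\frac14$, because $1-a\ge4^{-a}$ on $[0,\frac12]$. Thus $n-n'\ge\frac14(1-e^{-(A-A')})\ge|D-D'|/8$, and we multiply by $\mathbb EY_{k-1}\ge\frac14$.

Apply this to two independent copies of the phase. Since $n_k\le|\min(D_k,0)|$, we get $\operatorname{Var}V_k\ge2^{-10}\sigma^2\,\mathbb En_k^2$. As $W_k\ge\frac18$ on $\mathcal K$,

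$$\sum_{k\in\mathcal K}W_k\,\mathbb En_k^2\le2^{13}\varepsilon^2/\sigma^2.\tag{9}$$

Cauchy–Schwarz applied to (8), with (7) and (9), yields $2^{-6}\le2^{30}\varepsilon^3RN/(\beta\sigma^2)$. ∎

### B.2 Proof of Corollary 3.3

Fix a phase, and let $B$ have the law of $\min(A,1)$ given that the phase is negative. The importance weights give $b\,\mathbb E[A\mid+]=(1-b)\,\mathbb E[A\mid-]\ge(1-b)\,\mathbb EB$. Conditioning on the type,

$$\operatorname{Var}D\ge b(1-b)\big(\mathbb E[A\mid+]+\mathbb EB\big)^2\ge\frac{1-b}{b}(\mathbb EB)^2.$$

For fixed lengths, and for geometric lengths at a constant rate, $\mathbb P(B>s+t)\le\mathbb P(B>s)\,\mathbb P(B>t)$. Integrating over $s,t\ge0$ gives $\mathbb EB^2\le2(\mathbb EB)^2$. Since $\mathbb E[\min(D,0)^2]=(1-b)\,\mathbb EB^2$, Theorem 3.2 applies with $\beta=b$ and $\sigma^2=1/(2b)$. ∎

### B.3 Proof of Proposition 3.4

Condition on the schedule, of duration $N'$, and let $\theta^\circ$ be its output on (2). The signs leave $x$ unchanged and subtract $\sum_t\omega_t\xi_t$ from $y$. Here $\omega_t=a_t\prod_{s>t}(1-a_s)$, and all sums and products range over negative steps. The conditional mean-square error is therefore $|\theta^\circ|^2+\sum_t\omega_t^2$, which proves the second assertion.

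Let $W=\prod_t(1-a_t)$. Then $\sum_t\omega_t=1-W$, and (4) gives $|\theta^\circ|\ge W/\sqrt2$. The conditional error is at least $W^2/2+(1-W)^2/N'\ge1/(4N')$. Jensen's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3.5

Translate so that $\theta^*=0$. By (A3) and continuity, $G(0)=0$. Constants $C$ depend only on the quantities listed in the theorem.

At level $\delta$, the definitions give

$$\tau\ge\delta^{-1/2}\ge R_\delta,\qquad h\le\delta,\qquad h/R_\delta\le\eta\delta,\qquad \eta^2\le\delta,\qquad \sigma^2\eta\le\delta^2.$$

In the Markov case we also have $\eta\le\delta$ and $h\le\delta^2$. By (3), the rates of any phase satisfy

$$\sum_ja_j\rho^j\le Ch(1/R_\delta+1/\tau)\le C\eta\delta.\tag{10}$$

An undoubled phase has mass in $[\eta/2,2\eta]$. Its variance is at most $\sigma^2\eta^2$, because the rate equals $h$ from step $\tau$ onward. Write $\bar A$ for its mean.

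**Lemma C.1.** *If $\delta_0$ is small enough, then conditionally on the past, a block started at $\theta$ ends at a point $\theta'$ with $\mathbb E|\theta'|^2\le(1-\mu\eta)|\theta|^2+C\eta\delta^2$.*

*Proof.* Put $K=1+|\theta|$. The updates have at most linear growth and the block has mass at most $4m\eta$. By Grönwall's inequality, throughout the block,

$$|\theta_t-\theta|\le C\eta K,\qquad |\theta_{t+1}-\theta_t|\le ChK.$$

Let $X_c$ be the total mass given to sample $c$. Let $e_t=g_{c_t}(\theta_t,z_t)-G_{c_t}(\theta_t)$, so that $|e_t|\le L$. Then

$$\theta'=\theta-\sum_cX_cG_c(\theta)-S-U,$$

where $S=\sum_ta_te_t$ and $U=\sum_ta_t\big(G_{c_t}(\theta_t)-G_{c_t}(\theta)\big)$.

**Step 1 (relaxation error):** We show that

$$|\mathbb ES|\le CK\eta\delta,\qquad \mathbb E|S|^2\le CK^2\eta\delta^2.\tag{11}$$

For deterministic dynamics, let $\Delta_t$ be the distance from $z_t$ to the fixed point for $(c_t,\theta_t)$. Within a phase, $\Delta_{t+1}\le\rho\Delta_t+ChK$. Thus $|e_t|\le C(\rho^j+hK)$ at step $j$ of the phase, and (10) gives

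$$\sum_ta_t|e_t|\le CK\eta\delta.\tag{12}$$

This implies (11).

For Markov dynamics, condition also on the block's samples and lengths. Take $s\le t$ in the same phase, on sample $c$, and let $\mathcal F_s$ be the history through $(z_s,\theta_s)$. Let $\nu_t$ be the law of $z_t$ given $\mathcal F_s$. By (A1) and convexity of $d_W$,

$$d_W(\nu_{t+1},\pi_{c,\theta_s})\le\rho\,d_W(\nu_t,\pi_{c,\theta_s})+C(t-s)hK.$$

It follows that $|\mathbb E[e_t\mid\mathcal F_s]|\le C\big(\rho^{t-s}+(t-s)hK\big)$.

Let $\ell=\lceil\log(1/\delta)/(1-\rho)\rceil$, so that $\rho^\ell\le\delta$ and $\ell h\le C\delta$. When $t-s>\ell$, we condition first on $\mathcal F_{t-\ell}$. In all cases this gives

$$|\mathbb E[e_t\mid\mathcal F_s]|\le C(\rho^{t-s}+\delta K).$$

Taking $s$ to be the start of the phase and using (10) gives the first bound in (11). Since $e_s$ is bounded and $\mathcal F_s$-measurable, the contribution of one phase to $S$ has second moment at most

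$$C\sum_{s\le t}a_sa_t(\rho^{t-s}+\delta K)\le C(h\eta+\eta^2\delta K)\le CK\eta\delta^2.$$

There are at most $2m$ phases, so the second bound follows.

**Step 2 (movement of the weights):** We show that

$$\|U\|_{L^2}\le C(\eta\delta K+\eta^2|\theta|).\tag{13}$$

The bound $|U|\le C\eta^2K$ suffices if $|\theta|\ge1$ or $\eta\le\delta$. The latter covers Markov dynamics and uniformly chosen samples. It remains to treat a palindromic block with deterministic dynamics and $K\le2$.

By (12), $\theta_t-\theta=-\sum_{s<t}a_sG_{c_s}(\theta)+O(\eta^2+\eta\delta)$. Taylor expansion using (A2), together with $\eta^2\le\delta$, gives

$$U=-\sum_{c,c'}X_{cc'}\,DG_{c'}(\theta)G_c(\theta)+O(\eta\delta),\qquad X_{cc'}=\sum_{s<t}a_sa_t\mathbf 1\{c_s=c,\ c_t=c'\}.$$

Suppose first that every phase has its mean mass, so each sample receives mass $2\bar A$. For $c\ne c'$, the palindromic order gives $X_{cc'}=X_{c'c}=2\bar A^2$. On the diagonal, $X_{cc}=2\bar A^2-\frac12\sum_{t:c_t=c}a_t^2$. In general each mass differs from its mean by $O(\sigma\eta)$ in $L^2$, so

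$$\|X_{cc'}-2\bar A^2\|_{L^2}\le C(\sigma\eta^2+h\eta)\le C\eta\delta.$$

The remaining term is $2\bar A^2m^2\,DG(\theta)G(\theta)=O(\eta^2|\theta|)$. This proves (13).

**Step 3 (contraction):** For both kinds of block, $\mathbb EX_c=2\bar A$ and $\operatorname{Var}X_c\le C\sigma^2\eta^2\le C\eta\delta^2$. With (11) and (13), we can write $\theta'=\theta-2m\bar A\,G(\theta)+\zeta$, where

$$|\mathbb E\zeta|\le C(\eta\delta K+\eta^2|\theta|),\qquad \mathbb E|\zeta|^2\le C(\eta\delta^2K^2+\eta^4|\theta|^2).$$

Since $2m\bar A\ge2\eta$, (A3) gives $|\theta-2m\bar A\,G(\theta)|^2\le(1-3\mu\eta)|\theta|^2$ for small $\delta_0$. By Young's inequality, again for small $\delta_0$, each of $2|\theta||\mathbb E\zeta|$ and $\mathbb E|\zeta|^2$ is at most $\mu\eta|\theta|^2+C\eta\delta^2$. Adding the three bounds proves the lemma. ∎

To finish, take $C$ from Lemma C.1 and choose $M$ with $M^2\ge2C/\mu$ and $M\ge(1+|\theta_0|)/\delta_0\ge1$. If $\mathbb E|\theta|^2\le4M^2\delta^2$ at the start of a level, then at its end

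$$\mathbb E|\theta|^2\le4e^{-3}M^2\delta^2+C\delta^2/\mu\le M^2\delta^2.$$

By induction, this holds at every level. Stop after the first level $\delta_f\le\varepsilon/M$. Then $\delta_f\ge\varepsilon/(2M)$ and $R_{\delta_f}=R$.

A level takes $O(\tau/\eta)$ steps. This is $O\big((\delta^{-3/2}+\sigma^2\delta^{-3})/R_\delta\big)$ for deterministic dynamics and $O(\delta^{-2}+\sigma^2\delta^{-3}/R_\delta)$ for Markov dynamics. At $\delta=2^i\delta_f$ we have $R_\delta\ge2^{-i/2}R$, so these costs sum geometrically to the stated bounds. ∎

## Appendix D. Derivation of Table 1

All upper bounds are cases of Theorem 3.5.

For the first row, a schedule of expected duration $N$ stops within $2N$ steps with probability at least $\frac12$. Theorem 3.1 then gives $\varepsilon\ge2^{-19}\min\{(2RN)^{-2/3},R^{-1}\}$. Since $R^{-1}\ge\sqrt\varepsilon$, this forces $N=\Omega(\varepsilon^{-3/2}/R)$ for small $\varepsilon$. Proposition 3.4 gives the Markov entry.

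The lower bounds in the second row are over independent schedules with alternating types and noise level at least $\sigma\le\frac14$. Theorem 3.2 with $\beta=1$ supplies the additional term $\sigma^2\varepsilon^{-3}/R$. The palindromic schedule for $m=2$ belongs to this class when its lengths are supported on $\{\tau,2\tau\}$ with variance $4\sigma^2\tau^2$, so Theorem 3.5, applied with $2\sigma$, matches the bound.

The lower bounds in the third row are Corollary 3.3 and Proposition 3.4, with fixed phase lengths when $R>1$.
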